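\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.3cm,left=2.7cm,right=2.7cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Stable Matchings with Finitely Many Historical Types:\\
No Computable Bound in Many-to-One Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every stable matching of a responsive many-to-one market can be reached by
entries, exits, and proposal chains if temporary agents with freely designed
preferences are available, and linearly many such agents suffice (Yang, 2026).
We ask how many are needed when they must instead be copies of finitely many
given types.

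In marriage markets, one copy of each type suffices whenever any number does.

In responsive many-to-one markets, where a hospital enters and exits with all
its seats, there is no computable bound.  This holds with a bounded number of
types and bounded capacities, and it is undecidable whether a supporting
history exists.  Under restricted preferences, the two models are therefore
separated by the gap between a linear bound and an uncomputable one.
\end{abstract}

\section{Introduction}

A market may owe its present matching to participants who have since left.
An analyst who cannot observe those participants may still know what sorts of
doctors and hospitals the market attracts.  Given that knowledge, how large a
past must be postulated to account for an observed stable matching?

The question belongs to the study of matching under population change.
\citet{Ma1996}, with a correction by \citet{KlausKlijn2007}, shows that
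sequential arrivals can miss some stable matchings.  \citet{Cheng2016} proves
that recognizing the ones they reach is NP-complete.  Departures, and the
vacancy chains they cause, are analyzed by \citet{BlumRothRothblum1997} and,
for many-to-one markets, by \citet{Cantala2004}.

\citet{Yang2026} allows histories that contain temporary agents and proves
that every stable matching then becomes reachable.  For doctors \(D\) and
hospital capacities \(q_h\), the least number of temporary agents satisfies
\begin{equation}\label{eq:yang}
  \kappa_M(\mu)\le |D|+\sum_h q_h .
\end{equation}
The argument is essentially the same for marriage and for responsive
many-to-one markets, and it tailors the temporary preferences to the target.
Yang asks for sharper bounds and proposes studying histories in which those
preferences are restricted.

We study a basic restriction.  A \emph{catalogue} lists finitely many types of
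temporary agent.  A history may use any number of copies of each type, but no
other temporary agents.  Some stable matchings may now be unreachable, so the
natural analogue of \eqref{eq:yang} is a bound for those that remain reachable.
Write \(\kappa(\mu\mid\widehat M)\) for the least number of temporary agents
that reach \(\mu\) under the catalogue \(\widehat M\).

Our first result gives such a bound when all capacities equal one:
\[
  \kappa(\mu\mid\widehat M)<\infty
  \quad\Longrightarrow\quad
  \kappa(\mu\mid\widehat M)\le\text{the number of types}.
\]
Our second and main result shows that no computable bound holds for responsive
many-to-one markets.  We construct markets \(M_n\) with \(O(n)\) agents and
bounded capacities, stable matchings \(\mu_n\), and catalogues \(\widehat M_n\)
with boundedly many types such that, for every computable function \(f\),
\[
  f(n)<\kappa(\mu_n\mid\widehat M_n)<\infty
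  \qquad\text{for infinitely many }n.
\]
Indeed, the set of \(n\) for which \(\mu_n\) is reachable can be any
recursively enumerable set.  Here, as in Yang's marriage model, either side may
start a proposal chain.

The construction begins with the three-by-three market used by
\citet{Yang2026}.  Its middle matching is hard to create and easy to destroy.
We arrange that it survives only while every other hospital is full and
certain doctors are employed.  Under this constraint, the number of copies of a
hospital type can be held fixed and so can store an integer.  Two integers are
compared by requiring one population to have two different stable matchings.
This is enough to simulate a counter machine.

The result is distinct from the known connection between stable matching and
comparator circuits \citep{MayrSubramanian1992}, and from reachability through
blocking pairs \citep{Rudov2024}.  Those problems, like Cheng's, have a given
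finite population and are decidable.  Markets with many agents of each type
have been studied statically by \citet{BaiouBalinski2002} and
\citet{EcheniqueEtAl2013}.  The idea of computing by reversible moves under a
static constraint comes from reconfiguration theory \citep{HearnDemaine2005}.
We know of no earlier undecidability result for entry and exit in two-sided
matching.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:marriage}
treats marriage markets.  Section~\ref{sec:main} states the lower bound and
reduces it to a problem about populations, which Section~\ref{sec:count}
solves.  Section~\ref{sec:discussion} discusses the scope of the results.

\section{Markets, Histories, and Catalogues}
\label{sec:model}

\subsection{Markets and continuations}

A market consists of finitely many doctors and hospitals.  Each agent strictly
ranks the other side and the unmatched option \(\emptyset\).  Hospital \(h\)
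has capacity \(q_h\) and responsive preferences.  A pair \((d,h)\) blocks a
matching if \(d\) prefers \(h\) to her assignment, \(d\) is acceptable to
\(h\), and \(h\) has a vacancy or holds a doctor it ranks below \(d\).  A
matching is stable if it is individually rational and has no blocking pair.
When all capacities equal one, we speak of a marriage market of men and women.

We use two standard facts.
\begin{enumerate}[label=(F\arabic*)]
  \item All stable matchings of a marriage market match the same agents
        \citep{McVitieWilson1970}.
  \item Adding a hospital makes no doctor worse off at the doctor-optimal
        stable matching \citep{RothSotomayor1990,Crawford1991}.
\end{enumerate}

A \emph{history} starts from the empty market.  At each date one agent enters
or exits, and the inherited matching is restabilized as follows.

When a doctor enters or a hospital exits, the entrant or the released doctors
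become \emph{active}.  An active doctor applies to the best acceptable hospital
that has not rejected her during this continuation.  The hospital keeps its
best acceptable doctors up to capacity, and a displaced doctor becomes active.
A doctor ceases to be active when she is accepted or has nowhere left to apply.

When a hospital enters or a matched doctor exits, the entering or abandoned
hospital becomes active.  It makes offers, in descending order, to acceptable
doctors whom it does not hold and who have not turned it down during this
continuation.  A doctor accepts if she prefers the offer to her assignment, and
the hospital she leaves becomes active.  A hospital ceases to be active when it
is full or has nobody left to approach.

For marriage markets this is the process of \citet{Yang2026}.  Yang's
many-to-one construction needs only chains started by a single doctor, and we
have supplied the usual rules for the other events.  Several active agents may
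move in any order.  Since the receiving side only improves during a
continuation, two properties hold.
\begin{enumerate}[label=(C\arabic*)]
  \item At every moment, each blocking pair contains an active agent.  In
        particular, the final matching is stable.
  \item A proposer who exhausts its list while unmatched, or while having a
        vacancy, is still in that position when the continuation ends.
\end{enumerate}

\subsection{Catalogues}

\begin{definition}[Catalogue]
A catalogue for a market \(M\) is a finite market \(\widehat M\) that contains
\(M\) as an induced submarket.  The agents of \(M\) are \emph{terminal}, and
those of \(\widehat M\setminus M\) are \emph{types}.

A \emph{replica market} replaces each type by finitely many copies, possibly
none, with the same capacity.  Let \(\pi\) send each copy to its type and fix
the terminal agents and \(\emptyset\).  Preferences in the replica market are
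strict and satisfy
\[
  \pi(y)\succ_{\pi(x)}\pi(y')\quad\Longrightarrow\quad y\succ_x y'.
\]
Copies of one type may be ordered arbitrarily.
\end{definition}

Every replica market is a preference-preserving augmentation in Yang's sense.
A history \emph{supports} a stable matching \(\mu\) of \(M\) if it ends with
exactly the agents of \(M\) present and matched by \(\mu\).  We define
\(\kappa(\mu\mid\widehat M)\) as the least total number of copies in a replica
market that admits a supporting history, and as \(\infty\) if there is none.

\section{Replication Does Not Help in Marriage Markets}
\label{sec:marriage}

\begin{theorem}[One copy of each type]
\label{thm:marriage}
Suppose that the catalogue \(\widehat M\) is a marriage market and that
\(\kappa(\mu\mid\widehat M)<\infty\).  Then some history within \(\widehat M\)
itself supports \(\mu\).  In particular,
\(\kappa(\mu\mid\widehat M)\le|\widehat M\setminus M|\).
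\end{theorem}

\begin{proof}
For a set \(S\) of pairs of \(\mu\), let \(V(S)\) be its agents.  We show that
every nonempty \(S\) contains a pair \(e\) such that, with \(S'=S-e\), events
within \(\widehat M\) lead from the population \(V(S')\) matched by \(S'\) to
the population \(V(S)\) matched by \(S\).  By induction, all pairs of \(\mu\)
can then be formed.  The agents unmatched at \(\mu\) enter last and change
nothing, because \(\mu\) is stable.

\textit{Step 1: Locate the pair.}
Take a supporting history in a replica market, and consider the first date at
which the matching contains \(S\).  Let \(P\) be the population and \(\beta\)
the matching at that date.  By symmetry, assume that men propose in the
continuation leading to \(\beta\).  Consider the last moment of this
continuation at which a pair \(e=(m,w)\) of \(S\) is formed, and let \(\alpha\)
be the matching just before it.  Then:
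\begin{enumerate}[label=(\alph*)]
  \item \(\alpha\supseteq S'\) is stable on \(P-m\), and \(\beta\supseteq S\)
        is stable on \(P\);
  \item no woman whom \(m\) prefers to \(w\) prefers \(m\) to her assignment
        under \(\alpha\).
\end{enumerate}
The first property follows from (C1).  The second holds because all those women
have already rejected \(m\).  Call any triple \((P,\alpha,\beta)\) satisfying
(a) and (b) \emph{admissible}.

\textit{Step 2: Remove repeated types.}
In an admissible triple, \(\alpha\triangle\beta\) contains a maximal path
beginning \(m,w,\ldots\).  It avoids \(V(S')\), goes from men to women along
\(\beta\), and goes from women to men along \(\alpha\).  It ends at a woman
unmatched by \(\alpha\) or a man unmatched by \(\beta\).  Its image under
\(\pi\) is a directed walk in \(\widehat M\).  Erase loops to obtain a simple
directed path with the same ends.  This path still begins \(m,w\), since \(m\)
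occurs only once in the walk.

Let \(P'\) consist of this path and \(V(S')\).  Let \(\alpha'\) consist of
\(S'\) and the woman-to-man edges, and let \(\beta'\) consist of \(S'\) and the
man-to-woman edges.  Each \(x\in P'-m\) has a preimage whose assignment under
\(\alpha\) projects to \(\alpha'(x)\), and likewise for \(\beta\) on \(P'\).
A violation of (a) or (b) would therefore lift to the original triple.  Hence
\((P',\alpha',\beta')\) is an admissible triple in \(\widehat M\).

\textit{Step 3: Obtain a chain without repetitions.}
Choose an admissible triple in \(\widehat M\) with \(|P|\) minimal and, subject
to this, with the smallest sum of women's ranks under \(\alpha\).  By Step~2,
\(P\setminus V(S')\) is a single alternating path.  All its women prefer
\(\beta\), and all its men other than \(m\) prefer \(\alpha\).  This is true of
the last agent by individual rationality, and it propagates backwards by the
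stability of \(\alpha\) and \(\beta\).

For a man \(y\ne m\) on the path, let \(s(y)\) be his best acceptable woman in
\(P\) among those who prefer him to their assignment under \(\alpha\).  Put
\(s(y)=\emptyset\) if there is none.  Then
\(\alpha(y)\succ_y s(y)\succeq_y\beta(y)\), and the stability of \(\beta\)
gives \(s(y)\notin V(S')\).

The map \(y\mapsto\alpha(s(y))\) has no cycle.  Otherwise, move each man \(y\)
on the cycle to \(s(y)\), as in the rotation elimination of
\citet{IrvingLeather1986}.  The women concerned improve, the definition of
\(s\) excludes new blocking pairs, and (b) persists.  This contradicts the
choice of \(\alpha\).  Consequently the sequence
\[
  z_0=m,\quad z_1=w,\quad z_2=\alpha(z_1),\quad z_3=s(z_2),\quad
  z_4=\alpha(z_3),\quad\ldots
\]
consists of distinct agents until it reaches \(z_{l+1}=\emptyset\).  For
\(1\le j\le l\), agent \(z_j\) prefers \(z_{j-1}\) to \(z_{j+1}\).

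\textit{Step 4: Build and dismantle the chain.}
Call \(z_{j+1}\) the fallback of \(z_j\), and let the fallback of an agent in
\(V(S')\) be his or her partner in \(S'\).  No two of these agents both
strictly prefer each other to their fallbacks.  Indeed, each woman's fallback
is her assignment under \(\alpha\).  The claim then follows from (a) for the
men of \(S'\), from (b) for \(m\), and from the definition of \(s\) for the
other men.

As long as all receivers hold their fallback or better, a proposer \(z_j\) is
therefore refused by everyone he or she prefers to \(z_{j+1}\).  Starting from
\(S'\), let \(z_l,z_{l-1},\ldots,z_0\) enter in this order.  By induction, the
entry of \(z_j\) produces the pairs \(z_jz_{j+1},\,z_{j+2}z_{j+3},\ldots\) and
leaves \(S'\) intact.  The last entry forms \(e\).  Now let
\(z_2,z_3,\ldots,z_l\) exit in this order.  The exit of \(z_j\) produces the
pairs \(z_{j+1}z_{j+2},\,z_{j+3}z_{j+4},\ldots\) and leaves \(S\) intact.  At
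the end only \(S\) remains.
\end{proof}

\section{No Computable Bound in Many-to-One Markets}
\label{sec:main}

\begin{theorem}[Universality of catalogue histories]
\label{thm:main}
Let \(X\subseteq\mathbb N\) be recursively enumerable.  There are a constant
\(C\) and a computable sequence of responsive many-to-one markets \(M_n\),
stable matchings \(\mu_n\) of \(M_n\), and catalogues \(\widehat M_n\) such
that:
\begin{enumerate}[label=(\roman*)]
  \item \(\widehat M_n\) has at most \(C\) types, all its capacities are at
        most \(C\), and \(M_n\) has at most \(C(n+1)\) agents;
  \item \(\kappa(\mu_n\mid\widehat M_n)<\infty\) if and only if \(n\in X\).
\end{enumerate}
\end{theorem}

\begin{corollary}[The lower bound]
\label{cor:bound}
There is a sequence satisfying (i) for which it is undecidable, given \(n\),
whether \(\kappa(\mu_n\mid\widehat M_n)\) is finite.  For this sequence and
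every computable \(f:\mathbb N\to\mathbb N\), infinitely many \(n\) satisfy
\(f(n)<\kappa(\mu_n\mid\widehat M_n)<\infty\).
\end{corollary}

\begin{proof}
Take \(X\) undecidable.  The inequality
\(\kappa(\mu_n\mid\widehat M_n)\le f(n)\) can be tested by finite search,
because there are finitely many replica markets with at most \(f(n)\) copies
and each has finitely many populations and matchings.  If it held for all but
finitely many \(n\in X\), then \(X\) would be decidable.
\end{proof}

The proof of Theorem~\ref{thm:main} occupies this section and the next.  We
first replace histories by a problem that mentions only populations.

\begin{definition}[Staffing system]
A staffing system consists of finitely many \emph{kinds} of doctors and
hospitals, with capacities and strict preferences over kinds.  Each kind is
\emph{scarce} or \emph{plentiful}, and each doctor kind is \emph{required} or
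\emph{optional}.  A population is a finite set of agents of these kinds, with
at most one agent of each scarce kind.

A matching is \emph{kind-stable} if it is individually rational and no pair
blocks it through strict preferences over kinds.  It is \emph{complete} if
every hospital is full and every required doctor is matched.  A population is
\emph{feasible} if it has a complete kind-stable matching.  A \emph{feasible
path} is a sequence of feasible populations in which consecutive populations
differ by one agent.
\end{definition}

We identify a scarce kind with its single agent.  Feasible paths can be
reversed.  The next lemma is the rural hospitals property for markets with
kinds \citep[compare][]{BaiouBalinski2002}.

\begin{lemma}[Ties are irrelevant]
\label{lem:ties}
In a feasible population, every stable matching is complete, however ties
within kinds are broken.
\end{lemma}

\begin{proof}
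Split hospitals into seats, number the doctors and the seats of each kind, and
break ties in favor of lower numbers.  This gives a marriage market.  Rearrange
a kind-stable matching, keeping the number of matches between any two kinds, so
that lower-numbered members of a kind receive weakly better kinds and the
matches between two kinds preserve the numbering order.

The result is stable in the marriage market.  A blocking pair cannot improve
the kind on both sides, by kind-stability.  If \(x\) prefers \(y\) to a partner
of the same kind as \(y\), then \(y\) has the lower number and so holds someone
it prefers to \(x\).  By (F1), all kind-stable matchings therefore match the
same number of doctors and seats of each kind.  Finally, a matching that is
stable under some tie-breaking is kind-stable.
\end{proof}

\begin{lemma}[From populations to histories]
\label{lem:embed}
Let \(P^0\) be a feasible population that contains every scarce hospital of
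capacity greater than one.  Suppose that it has a unique stable matching when
ties are broken by a common numbering.  Let \(k\notin P^0\) be a scarce
required doctor.  One can construct \(M\), \(\mu\), and \(\widehat M\) such
that \(\kappa(\mu\mid\widehat M)<\infty\) if and only if a feasible path leads
from \(P^0\) to a population containing \(k\).

The types are the plentiful kinds.  Besides \(P^0\), the market \(M\) contains
six agents and at most two more per scarce kind, each a doctor or a hospital of
capacity one.
\end{lemma}

\begin{proof}
\textit{Step 1: Construct the market.}
Take the cyclic market of \citet[Example~1]{Yang2026}, which goes back to
\citet{GaleShapley1962}.  It has doctors \(m_i\) and capacity-one hospitals
\(w_i\), with indices modulo three and
\[
  m_i:\ w_i\succ w_{i+1}\succ w_{i-1},
  \qquad
  w_i:\ m_{i+1}\succ m_{i-1}\succ m_i .
\]
Let \(\mu^0=\{(m_i,w_{i+1}):i=1,2,3\}\).  Join this market to the staffing
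system as follows.
\begin{itemize}
  \item Doctor \(k\) ranks \(w_1\) above the system's hospitals, and \(w_1\)
        ranks \(k\) between \(m_3\) and \(m_1\).
  \item Every required doctor adds \(w_2\) as her last acceptable choice, and
        \(w_2\) puts these doctors at the top of its list.
  \item Every hospital of the system adds \(m_2\) as its last acceptable
        choice, and \(m_2\) puts these hospitals at the top of her list.
  \item Every scarce agent outside \(P^0\) receives a private partner of
        capacity one, called its \emph{home}.  The agent ranks the home first,
        and the home accepts nobody else.
\end{itemize}
The market \(M\) consists of the six cyclic agents, \(P^0\), the other scarce
agents, and their homes.  The catalogue adds one type for each plentiful kind.
In every list, the terminal agents of that kind are placed next to the type, in
the common numbering.  Let \(\mu\) consist of \(\mu^0\), the stable matching of
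\(P^0\), and the home pairs.  It is stable because the matching of \(P^0\) is
complete.

\textit{Step 2: A history gives a feasible path.}
The \emph{effective population} at a date consists of the system agents who are
present and whose home, if they have one, is absent.  Each event changes it by
at most one agent.  Suppose that the matching at some date contains \(\mu^0\).
An agent whose home is present is matched to it, so effective agents are
matched only among themselves.  Their matching is kind-stable.  It is also
complete, since otherwise someone would block with \(w_2\) or \(m_2\).

In a supporting history, let \(\tau\) be the first date from which all
matchings contain \(\mu^0\).  The effective populations from \(\tau\) onwards,
with repetitions omitted, form a feasible path ending at \(P^0\).  We show that
\(k\) is effective at \(\tau\).  Consider the last moment of the continuation
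at \(\tau\) at which a pair of \(\mu^0\) is formed.  The other two pairs are
already in place.

Suppose that hospitals propose and that \(m_i\) is about to accept
\(w_{i+1}\).  Hospital \(w_{i-1}\) is inactive and prefers \(m_i\) to its
partner.  By (C1), \(m_i\) holds a hospital strictly between \(w_{i+1}\) and
\(w_{i-1}\).  There is no such hospital.

Hence doctors propose, and some \(w_i\) is about to accept \(m_{i-1}\).  Doctor
\(m_i\) is inactive and prefers \(w_i\) to her partner.  By (C1), \(w_i\) holds
a doctor strictly between \(m_{i-1}\) and \(m_i\), who can only be \(k\).  The
home of \(k\) is absent, again by (C1).  Thus \(k\) is effective at \(\tau\).

\textit{Step 3: A feasible path gives a history.}
Stop the path at the first population \(P^*\) containing \(k\), so that
\(P^*-k\) is feasible too.  Represent the plentiful agents on the path that are
not in \(P^0\) by copies of their types.  Let \(P^*-k\) enter in any order.  By
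Lemma~\ref{lem:ties}, the resulting matching is complete.

Next let \(w_1,w_2,w_3,k,m_1,m_2,m_3\) enter in this order.  The first three
entries change nothing.  Then \(k\) goes to \(w_1\), \(m_1\) to \(w_2\), and
\(m_2\) to \(w_3\).  Finally \(m_3\) displaces \(k\) from \(w_1\).  This forms
\(\mu^0\), and \(k\) continues as an entrant into \(P^*-k\).  After this
continuation, follow the path backwards from \(P^*\) to \(P^0\).

Each of these continuations, if run in the system alone, ends in a complete
matching.  By (C2), no required doctor and no hospital with a vacancy exhausts
its list in the system.  Hence nobody approaches \(w_2\) or \(m_2\).  Since
\(w_1\) refuses \(k\), the matching \(\mu^0\) survives.  At \(P^0\) the system
has its unique stable matching.  Finally, let each home enter, followed by its
owner.  The history ends at \((M,\mu)\).
\end{proof}

\section{Counting with Hospitals}
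\label{sec:count}

\subsection{Register graphs}

A counter machine has finitely many counters with values in \(\mathbb N\) and
finitely many instructions.  One instruction halts.  Each other instruction
either increments a counter and jumps to a given instruction, or tests a
counter.  A test jumps to one instruction if the counter is zero, and otherwise
decrements it and jumps to another.  For every recursively enumerable \(X\),
some such machine halts from the counter values \((n,0,\ldots,0)\) exactly when
\(n\in X\) \citep{Minsky1967}.  Fix this machine.  By duplicating instructions,
we may assume that none jumps to itself.

Represent each counter by two \emph{registers}.  The \emph{even} register takes
values in \(\{0,2,4,\ldots\}\), and the \emph{odd} register takes values in
\(\{3,5,7,\ldots\}\).  For a register \(i\), write \(\sigma_i\) for its value
and \(\bar\imath\) for the other register of the same counter.  Counter value
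\(v\) is encoded by the even value \(2v+2\).  Initially the even registers
encode \((n,0,\ldots,0)\) and the odd registers equal \(3\).

A \emph{register graph} is a loopless undirected multigraph, whose vertices we
call \emph{junctions}, with two sorts of edges.  A walk crossing a \emph{write
edge} for \(i\) may give \(\sigma_i\) any value in its range.  A \emph{test
edge} \((i,\epsilon,\delta)\), where \(\epsilon,\delta\in\{0,1\}\), changes
nothing and may be crossed only if
\begin{equation}\label{eq:test}
  \sigma_i\le\epsilon\sigma_{\bar\imath}+2\delta .
\end{equation}

\begin{lemma}[Simulation by writes and tests]
\label{lem:graph}
There is a register graph, independent of \(n\), with a starting junction and a
halting junction, in which a walk from the initial values can reach the halting
junction if and only if \(n\in X\).
\end{lemma}

\begin{proof}
Create a junction for each instruction.  By parity, the consecutive tests
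\(\sigma_{\bar\imath}\le\sigma_i\) and \(\sigma_i\le\sigma_{\bar\imath}+2\) can
both be crossed exactly when \(\sigma_i=\sigma_{\bar\imath}+1\).  For a counter
with even register \(i\), an \emph{increment path} has four segments:
\[
  \text{write }\bar\imath,\qquad
  \sigma_{\bar\imath}=\sigma_i+1,\qquad
  \text{write }i,\qquad
  \sigma_i=\sigma_{\bar\imath}+1 .
\]
Attach to the five endpoints of these segments the quantities
\[
  \sigma_i,\qquad \sigma_i,\qquad \sigma_{\bar\imath}-1,\qquad
  \sigma_{\bar\imath}-1,\qquad \sigma_i-2 .
\]
The attached quantity is constant as a walk moves among these endpoints.  Thus
a forward passage adds one to the counter, and a backward passage subtracts
one.  The former is always possible.  The latter is possible exactly when the
counter is positive, since \(\sigma_{\bar\imath}\ge3\).  A walk that returns to
the end where it entered leaves the counter unchanged.

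Represent an increment by such a path, a decrement by a reversed path, and a
zero branch by the test \(\sigma_i\le2\).  Moves between instruction junctions
are then exactly the steps of the machine, taken forwards or backwards.  Since
the machine is deterministic, both directions preserve the property that the
current configuration eventually halts.  This last observation is the argument
of \citet{Post1947}.
\end{proof}

\subsection{The staffing system}

Subdivide each write edge by one \emph{write vertex}.  Subdivide each test edge
by five vertices, in the order
\[
  \text{blank},\quad\text{probe},\quad\text{monitor},\quad
  \text{probe},\quad\text{blank}.
\]
Attach a new leaf \(t_*\) to the halting junction, and let \(t_0\) be the
starting junction.  The resulting graph \(\Gamma\) is bipartite, with all
junctions in one color class and all write vertices in the other.  Let \(K\) be
the number of ordered pairs of adjacent vertices, and put
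\[
  R=2K+3 .
\]

\emph{Registers.}  Register \(i\) has a plentiful hospital kind \(G_i\) of
capacity \(2R\).  An odd register also has a scarce \emph{base} hospital of
capacity \(3R\), with the same ranking as \(G_i\).  In a doctor's list,
``register \(i\)'' means the base, if there is one, followed by \(G_i\).  In a
population, \(\sigma_i\) denotes the number of seats of register \(i\) divided
by \(R\).  The \emph{register doctors} with index \(i\) are two plentiful kinds
\(a_i\) and \(c_i\), and \(2R\) scarce doctors, each denoted \(b_i\).

\emph{Links.}  Each ordered adjacent pair \((t,s)\) has two scarce doctors
\(p_{ts},r_{ts}\) and a scarce \emph{link hospital} \(E_{ts}\) of capacity one.
If \(t\) is a probe vertex of a test \((i,\epsilon,\delta)\), we call
\(p_{ts}\) an \emph{\(i\)-probe}.  If \(t\) is its monitor vertex, we call
\(E_{ts}\) an \emph{\(i\)-monitor} with parameters \(\epsilon,\delta\).

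\emph{Tokens.}  Each vertex \(t\) has a scarce doctor \(d_t\).  All doctors
introduced so far are required, and we let \(L\) be the number of scarce ones
among them.  Each vertex \(t\) has a plentiful hospital kind \(H_t\) of
capacity \(L+1\), whose copies are called \emph{tokens}.  Each color has \(L\)
scarce optional doctors, called \emph{fillers}.

The table lists all acceptable partners.  Orders within a group are fixed
arbitrarily.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l p{11.8cm}}
\toprule
Agent & Preference list\\
\midrule
\(a_i\) & \(i\)-monitors with \(\epsilon=0\) \(\succ\) register \(\bar\imath\)
   \(\succ\) \(i\)-monitors with \(\epsilon=1\) \(\succ\) register \(i\)\\
\(b_i\) & \(i\)-monitors with \(\delta=0\) \(\succ\) register \(i\) \(\succ\)
   tokens of the write vertices for \(i\)\\
\(c_i\) & all \(i\)-monitors \(\succ\) register \(i\)\\
\(p_{ts}\) & (register \(i\), if \(p_{ts}\) is an \(i\)-probe) \(\succ H_t\succ
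   E_{ts}\)\\
\(r_{ts}\) & \(E_{ts}\succ H_s\)\\
\(d_t\) & \(H_t\)\\
filler & all tokens of her color\\
\midrule
register \(i\) & \(c_i\succ b_i\succ a_i\succ\) \(i\)-probes
   \(\succ a_{\bar\imath}\)\\
\(E_{ts}\) & register doctors who list it \(\succ p_{ts}\succ r_{ts}\)\\
\(H_t\) & required doctors who list it \(\succ\) fillers of its color\\
\bottomrule
\end{tabular}
\end{center}

The initial population \(P^0_n\) contains the bases, enough copies of each
\(G_i\) to give the initial register values, and \(R\sigma_i\) doctors \(c_i\)
for each \(i\).  It also contains one token \(H_{t_0}\), the doctor
\(d_{t_0}\), and all fillers.  It is feasible.  It splits into separate
markets, in each of which all hospitals have the same ranking, so its stable
matching under a common numbering is unique.  With \(k=d_{t_*}\), the
hypotheses of Lemma~\ref{lem:embed} hold.

\subsection{Every walk can be carried out}

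\begin{lemma}[From walks to feasible paths]
\label{lem:complete}
If a walk in the register graph reaches the halting junction, then a feasible
path leads from \(P^0_n\) to a population containing \(k\).
\end{lemma}

\begin{proof}
We exhibit a complete kind-stable matching for each population, under three
conventions.  All fillers remain present.  A token holding at least one
required doctor fills its other seats with its best fillers.  Within an odd
register, the best doctors assigned to it sit in the base.  We will never have
two tokens of one color, so no blocking pair involves a filler or a move within
a register.  The matchings serve only to certify feasibility and need not be
related by proposal chains.

\textit{Step 1: Move the token.}
Suppose that the register hospitals and register doctors, taken alone, have a
complete kind-stable matching.  Call a probe vertex for \(i\) \emph{open} if in
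some such matching register \(i\) holds no \(a_{\bar\imath}\).  Call a monitor
vertex open if in some such matching no register doctor prefers a monitor of
that vertex to her assignment.  All other vertices are open.

Suppose that the only other agents present are the fillers, \(H_s\), and
\(d_s\), and let \(t\) be an open neighbor of \(s\).  Keep \(d_s\) at \(H_s\)
and proceed as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
Event & \(r_{ts}\) is at & \(p_{ts}\) is at & \(d_t\) is at\\
\midrule
\(r_{ts}\) enters & \(H_s\) & & \\
\(E_{ts}\) enters & \(E_{ts}\) & & \\
\(p_{ts}\) enters & \(H_s\) & \(E_{ts}\) & \\
\(H_t\) enters & \(E_{ts}\) & \(H_t\) & \\
\(d_t\) enters & \(E_{ts}\) & \(H_t\) & \(H_t\)\\
\(p_{ts}\) exits & \(E_{ts}\) & & \(H_t\)\\
\(E_{ts}\) exits & \(H_s\) & & \(H_t\)\\
\(r_{ts}\) exits & & & \(H_t\)\\
\bottomrule
\end{tabular}
\end{center}

The only possible blocks are between a probe and its register, or between a
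monitor and a register doctor.  Openness provides a matching of the registers
that excludes them.  If \(s\) is open as well, interchange \(s\) and \(t\) and
run the procedure backwards.  This removes \(H_s\) and \(d_s\).  The token can
therefore move between adjacent open vertices.

Call the contents of the registers \emph{standard} if each register \(i\) is
filled with doctors \(c_i\) and no other register doctors are present.  Then
all vertices except possibly the monitor vertices are open.

\textit{Step 2: Write.}
Let the token be at a write vertex for \(i\), with standard contents.  The
\(2R\) doctors \(b_i\) enter and are held by the token.  A copy of \(G_i\)
enters and takes them all.  Then \(2R\) doctors \(c_i\) enter, each sending the
lowest remaining \(b_i\) back to the token.  Finally the doctors \(b_i\) exit.
This raises \(\sigma_i\) by two and restores standard contents.  The reverse
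sequence lowers it by two.

\textit{Step 3: Pass a true test.}
Suppose that \eqref{eq:test} holds, and put
\(x=\max\{0,R\sigma_i-2R\delta\}\).  Then
\[
  x\le\epsilon R\sigma_{\bar\imath}
  \qquad\text{and}\qquad
  R\sigma_i-x\le2R\delta .
\]
With standard contents, move the token to the nearer probe vertex \(t\).  Let a
probe \(p=p_{ts}\) enter; she is held by the token.

Replace the doctors \(c_i\), one at a time, by \(x\) doctors \(a_i\) and
\(R\sigma_i-x\) doctors \(b_i\).  After each exit, \(p\) takes the vacant seat.
After each entry, she returns to the token.

Next replace \(x\) doctors \(c_{\bar\imath}\) by doctors \(a_{\bar\imath}\).
After each exit, one \(a_i\) takes the vacant seat in register \(\bar\imath\),
and \(p\) takes hers in register \(i\).  After each entry, the new
\(a_{\bar\imath}\) sits in register \(\bar\imath\), and the other two return.
These matchings are kind-stable, since register \(i\) holds only doctors it
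prefers to \(a_{\bar\imath}\), and \(a_i\) is the lowest kind for register
\(\bar\imath\).  Let \(p\) exit.

The registers now have two complete kind-stable matchings.  In the first, each
\(a_j\) is in register \(j\), so both probe vertices of the edge are open.  In
the second, the \(x\) doctors \(a_i\) trade places with the \(x\) doctors
\(a_{\bar\imath}\), and every register doctor is in her preferred register.
This matching shows that the monitor vertex is open: no \(c_i\) is present,
doctors \(a_i\) are present only if \(\epsilon=1\), and doctors \(b_i\) only if
\(\delta=1\).  Move the token to the other probe vertex, undo the replacements
there, and continue to the end of the edge.

The token can thus follow the walk and then move to \(t_*\), at which point
\(k\) is present.
\end{proof}

\subsection{Every feasible path follows a walk}

Fix a feasible path from \(P^0_n\), and break ties among all its agents by a
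common numbering.  Let \(\nu_P\) be the doctor-optimal stable matching of a
population \(P\) on the path.  It is complete by Lemma~\ref{lem:ties}.  A
vertex \(t\) is \emph{occupied} if a token \(H_t\) is present.

\begin{lemma}[Tokens]
\label{lem:token}
A feasible population has at most one token of each color.  If \(P\) and
\(P+H_t\) are consecutive on the path, in either order, then some neighbor
\(s\) of \(t\) is occupied in \(P\) and satisfies \(\nu_P(p_{ts})=E_{ts}\).
\end{lemma}

\begin{proof}
Two tokens of one color have \(2L+2\) seats, but at most \(2L\) doctors list
them.

In \(\nu_{P+H_t}\), the additional token holds a required doctor, because its
color has only \(L\) fillers.  By (F2), this doctor is matched in \(\nu_P\) to
a hospital she ranks lower.  That hospital is not a token of the same color.
Since all write vertices have one color, the lists leave only one possibility:
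she is some \(p_{ts}\), and \(\nu_P(p_{ts})=E_{ts}\).

In \(\nu_{P+H_t}\), hospital \(E_{ts}\) holds another doctor, who by (F2)
prefers it to her assignment in \(\nu_P\).  Since \(\nu_P\) is stable, she
ranks below \(p_{ts}\) there, so she is \(r_{ts}\).  In \(\nu_P\) she must be
at a token \(H_s\).
\end{proof}

It follows that the occupied set is always a vertex or a pair of adjacent
vertices of \(\Gamma\).  It changes by one vertex at a time.

\begin{lemma}[Registers]
\label{lem:register}
If a step of the path adds or removes a hospital \(G\) of register \(j\), then
a write vertex for \(j\) is occupied and \(G\) is not a base.
\end{lemma}

\begin{proof}
Let the populations be \(P\) and \(P+G\), and let \(q\ge2R\) be the capacity of
\(G\).  Both matchings fill all hospitals.  Hence at least \(q\) doctors who
list register \(j\) or \(\bar\jmath\) are outside both registers in \(\nu_P\).
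At most \(K\) of them are at link hospitals, and at most \(K\) are probes.  The
rest are doctors \(b_j\) or \(b_{\bar\jmath}\) at the token of a write vertex,
and there is at most one such token.

Since \(q>2K\), this token exists and holds some \(b_i\), where
\(i\in\{j,\bar\jmath\}\) is the register of its write vertex.  Moreover
\(q\le2K+2R<3R\), so \(G\) is not a base.

Suppose that \(i=\bar\jmath\).  Because a doctor \(b_i\) is at the token,
stability implies that register \(i\) holds neither \(a_i\) nor \(a_j\) in
\(\nu_P\).  Every doctor who lists register \(j\) and is outside it in
\(\nu_P\) is then a probe or is at a link hospital.  There are at most \(2K\)
such doctors, too few to fill \(q\) further seats.  Hence \(i=j\).
\end{proof}

In particular, the bases never leave, and each \(\sigma_i\) stays in its range.

\begin{lemma}[Tests]
\label{lem:test}
Suppose that the occupied set passes from one end of a subdivided test edge
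\((i,\epsilon,\delta)\) to the other while remaining on that edge.  Then the
register values are constant during the passage and satisfy \eqref{eq:test}.
\end{lemma}

\begin{proof}
No write vertex is occupied, so the values are constant by
Lemma~\ref{lem:register}.  Put \(U=R(\epsilon\sigma_{\bar\imath}+2\delta)\),
and let \(N(P)\) be the number of doctors \(a_i,b_i,c_i\) in \(P\).

\textit{Step 1: Two estimates.}
\begin{enumerate}[label=(\Alph*)]
  \item If an \(i\)-probe is present and outside register \(i\) in \(\nu_P\),
        then \(N(P)\ge R\sigma_i-K\).
  \item If a monitor of this edge is present and holds no register doctor in
        \(\nu_P\), then \(N(P)\le U+K\).
\end{enumerate}
In (A), stability implies that register \(i\) holds no \(a_{\bar\imath}\), and
it holds at most \(K\) probes.  In (B), every register doctor who lists the
monitor must prefer her assignment to it.  Set aside the at most \(K\) doctors
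at link hospitals.  No \(c_i\) remains.  Doctors \(a_i\) remain only if
\(\epsilon=1\), and then they are in register \(\bar\imath\).  Doctors \(b_i\)
remain only if \(\delta=1\), and there are at most \(2R\) of them.

Call a step an \emph{A-step} or a \emph{B-step} if the corresponding hypothesis
holds in one of its two populations.  The estimate then holds in both
populations with \(K+1\) in place of \(K\).  By Lemma~\ref{lem:token}, the
entry of a token at a probe vertex is an A-step, and its entry at the monitor
vertex is a B-step.  Both occur during the passage.

\textit{Step 2: Every step that changes \(N\) is an A-step or a B-step.}
Such a step adds or removes one register doctor.  Since no write vertex is
occupied, the number of register doctors with index \(i\) or \(\bar\imath\)
equals
\[
  R\sigma_i+R\sigma_{\bar\imath}
  -\#\{\text{probes in these registers}\}
  +\#\{\text{monitors holding such a doctor}\}.
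\]
Hence some probe is in its register in exactly one of the two matchings, or
some monitor holds a register doctor in exactly one of them.  Let this probe or
monitor belong to the link \((t,s)\).

Suppose that neither \(t\) nor \(s\) is occupied.  Then \(r_{ts}\), if present,
is at \(E_{ts}\).  In the case of a probe, \(E_{ts}\) accepts only \(p_{ts}\)
and \(r_{ts}\), so the probe is outside its register exactly when \(E_{ts}\) is
present and \(r_{ts}\) is absent.  In the case of a monitor, \(p_{ts}\) too can
only be at \(E_{ts}\), so the monitor holds a register doctor exactly when
\(p_{ts}\) and \(r_{ts}\) are both absent.  The step changes neither condition,
a contradiction.

Thus \(t\) or \(s\) is occupied.  Because of the blank vertices, both lie in
the interior of one subdivided test edge, which must be the present one.  The
step is therefore an A-step or a B-step.

\textit{Step 3: Compare.}
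List the A-steps and B-steps of the passage in chronological order.  Either one
step is of both sorts, or two successive steps in the list are of different
sorts.  By Step~2, \(N\) is constant between successive steps in the list.
Some population therefore satisfies
\[
  R\sigma_i-K-1\le N(P)\le U+K+1 .
\]
Both \(R\sigma_i\) and \(U\) are multiples of \(R\), and \(R>2K+2\).  Hence
\(R\sigma_i\le U\), which is \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a feasible path from \(P^0_n\) reaches a population containing
\(k\).  Since \(k\) is required, \(t_*\) is then occupied.  Just before \(t_*\)
is first occupied, the occupied set is the halting junction alone.  Up to that
point, divide the path at the times when the occupied set is a single junction.

In each piece, the occupied set remains on one subdivided edge.  On a write
edge for \(i\), only \(\sigma_i\) can change, by Lemma~\ref{lem:register}.  The
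piece then has the effect of crossing that edge once or twice.  On a test edge
no value changes, and by Lemma~\ref{lem:test} the other end is reached only if
the test is true.  We obtain a walk to the halting junction.

Together with Lemmas~\ref{lem:graph} and \ref{lem:complete}, this shows that a
feasible path leads from \(P^0_n\) to a population containing \(k\) if and only
if \(n\in X\).  Lemma~\ref{lem:embed} now gives \(M_n\), \(\mu_n\), and
\(\widehat M_n\) satisfying (ii).  The staffing system does not depend on
\(n\), and \(P^0_{n+1}\) adds one hospital and \(2R\) doctors to \(P^0_n\).
This gives (i) and the computability of the sequence.
\end{proof}

\section{Interpretation and Further Questions}
\label{sec:discussion}

\subsection{What knowledge of past types can deliver}

\citet{Yang2026} interprets reachability as a refinement of stability that
becomes available once the analyst restricts the admissible histories.  A
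catalogue is one such restriction.  In marriage markets the refinement can be
computed, since Theorem~\ref{thm:marriage} confines the search to one finite
market.  In responsive many-to-one markets, every reachable matching has a
finite history as a certificate, but no algorithm identifies all the matchings
that the catalogue excludes.

The difficulty is not visible in the targets themselves.  By \eqref{eq:yang},
each \(\mu_n\) in Corollary~\ref{cor:bound} is supported by \(O(n)\) freely
designed agents.

\subsection{The role of capacity}

For static stability, a responsive hospital can be replaced by its individual
seats.  \citet{Roth1985} shows that the resulting equivalence with marriage
markets fails for certain welfare and incentive properties.  Our results show
that it also fails for histories.  If each seat could enter and exit
separately, Theorem~\ref{thm:marriage} would apply.  When seats move together,
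a market can absorb the arrival of one doctor and yet be unable to staff one
more hospital.  This is what holds the registers fixed in
Lemma~\ref{lem:register} while their doctors are replaced.

\subsection{Limits of the construction}

The lower bound concerns the worst case.  It uses unacceptable partners,
temporary agents on both sides, repeated entry of terminal agents, and chains
started by hospitals.  It also uses terminal agents who have no copies in the
catalogue.  We make no claim when any of these features is excluded.  The
capacities are bounded by a constant that depends on the counter machine, and
we have not tried to make it small.  Whether capacity two already rules out a
computable bound remains open.

\section{Conclusion}

With freely designed temporary agents, marriage markets and responsive
many-to-one markets both admit supporting histories with linearly many
participants.  With a finite catalogue, the two models separate.  A reachable
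stable matching of a marriage market needs at most one agent of each type.  In
responsive many-to-one markets, the number of past participants needed for a
reachable matching has no computable bound, even with boundedly many types and
bounded capacities.

\begin{thebibliography}{99}
\bibitem[Cheng(2016)]{Cheng2016}
C.~T. Cheng.
On the stable matchings that can be reached when the agents go marching in one
by one.
\emph{SIAM Journal on Discrete Mathematics}, 30, 2016.
\end{thebibliography}

\end{document}
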